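# ON THE PRICE OF INFERRING A DETERMINISTIC PUSHDOWN STRATEGY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A player meets an unknown deterministic pushdown automaton in one infinite tournament of a finite game, with no resets. We give a single randomized strategy, using polynomial time per move, which eventually identifies the future behavior of every such opponent and has expected loss $o(n/\log n)$ after $n$ moves. Loss is measured against the best average payoff that is still attainable.

We also determine which rates are possible. Suppose that the player has at least two moves and that his best one-move payoff depends on the opponent's move, as in the Prisoner's Dilemma. If $r(n)/\sqrt n$ is nondecreasing, then expected loss $O(r(n))$ can be achieved against all these opponents exactly when $\sum r(n)/n^2$ diverges. The negative half already holds for strongly connected one-counter opponents. For the positive half we show that inequivalent configurations of a fixed deterministic pushdown strategy are distinguished by a sequence of length linear in the stack height, which can be found in polynomial time.

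## 1. INTRODUCTION

Two players, $X$ and $Y$, play the Prisoner's Dilemma of Figure 1 infinitely often. In each round both choose to cooperate (C) or to defect (D). The first number in each entry is paid to $X$.

| | $Y$ plays C | $Y$ plays D |
|---|---|---|
| **$X$ plays C** | (3,3) | (0,5) |
| **$X$ plays D** | (5,0) | (1,1) |

*Figure 1*

Here are some strategies that $Y$ might use.

**ALL D:** Never cooperate.

**GRUDGE $k$:** Cooperate when the cooperations of $X$ so far outnumber his defections by at least $k$.

GRUDGE $k$ needs one counter, and GRUDGE 0 is the TOT TIT FOR TAT of Swart and Richards [SWAR86]. A player who knows that he faces GRUDGE $k$ can pay off the grudge, alternate C and D, and average 4 per move. Against ALL D he should defect and accept 1. A player who does not know his opponent is in difficulty. After $n$ defections, any test that separates these opponents takes about $n$ cooperations. Postponing the test therefore does not reduce its share of the tournament.

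Swart and Richards posed the problems of inferring an opponent's strategy from play and of defending optimally against it. For finite-state opponents they showed how to do both in one tournament. For counter machines they gave an identification procedure, but did not combine it with a defense. We determine the cost of the combination for counter machines and for all deterministic pushdown automata. For the Prisoner's Dilemma the results include the following.

1) No strategy for $X$, even a randomized one, attains the optimal average with probability one against every strongly connected counter machine (Theorem 3).

2) One randomized polynomial-time strategy identifies the future behavior of every deterministic pushdown opponent. Its expected loss, relative to the best average still attainable, is $o(n/\log n)$ (Theorem 4).

3) For $r(n)/\sqrt n$ nondecreasing, expected loss $O(r(n))$ is possible if and only if $\sum r(n)/n^2=\infty$. The criterion is the same for one counter as for a full stack (Theorem 5).

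Thus $n/(\log n\log\log n)$ is possible and $n/(\log n)^{1+\epsilon}$ is not. The constants in these bounds depend on the opponent, and we do not estimate them.

The closest general results come from reinforcement learning. Ryabko and Hutter [RYAB08] obtain the optimal average in every countable class of *value-stable* environments, where the damage done by $n$ arbitrary moves can be repaired at cost $o(n)$. They also show that this can fail when the cost is linear. Leike, Lattimore, Orseau and Hutter [LEIK16] obtain expected regret $o(n)$, again assuming recovery within a sublinear horizon. Even TOT TIT FOR TAT violates these hypotheses. To our knowledge, no optimal rate or efficient procedure was known for counter machines.

## 2. TERMINOLOGY

A *game* consists of finite sets $A$ and $B$ of moves for $X$ and $Y$, and an integer payoff $P(a,b)$ to $X$. Put $\Delta=\max P-\min P$ and $m(b)=\max_a P(a,b)$. The game is *nontrivial* if $|A|\ge2$ and $m$ is not constant.

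A *strategy* for $Y$ is a function $Y:A^*\to B$. After $X$ has played $u$, what remains is the strategy $Y/u$ given by $(Y/u)(w)=Y(uw)$. Define

$$S_Y(x_1\cdots x_n)=\sum_{i=1}^n P\big(x_i,Y(x_1\cdots x_{i-1})\big),\qquad v(Y)=\sup_{x\in A^\omega}\ \liminf_{n\to\infty}\frac{S_Y(x_1\cdots x_n)}n .$$

Clearly $v(Y/uw)\le v(Y/u)$. We call $Y$ *forgiving* if $v(Y/u)=v(Y)$ for all $u$. It is *strongly connected* if for every $u$ there is a $w$ with $Y/uw=Y$. A strongly connected strategy is forgiving.

A *defense* is a strategy for $X$, which may toss coins. If $u_n$ is the sequence of its first $n$ moves against $Y$, its *loss* is

$$L_n=\max\{0,\ n\,v(Y/u_n)-S_Y(u_n)\}.$$

For a forgiving opponent the comparison is with $n\,v(Y)$. For other opponents some allowance is unavoidable, since one experiment may be punished forever.

A defense *identifies* $Y$ if it names candidate machines and, from some move on, always names one machine $Y'$ with $Y'/u_n=Y/u_n$. This is identification in the weak sense of Gold [GOLD67], which is also used in [SWAR86].

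A *pushdown strategy* is computed by a deterministic pushdown automaton that reads the moves of $X$ and never erases its bottom marker. Between moves it may take $\epsilon$-steps, but it never blocks or loops. When it is ready to read, its state and top symbol give its own move. A *counter machine* (CM) has one stack symbol besides the bottom marker.

It is convenient to represent configurations by terms, as Jančar does [JANC21]. A *term machine* has finitely many function symbols and an initial ground term. Each symbol $F$, of arity $l\ge0$, has an output in $B$. For each $a\in A$ it also has a rule

$$F(z_1,\dots,z_l)\cdot a=R_{F,a},$$

where $R_{F,a}$ is a finite term in the variables $z_1,\dots,z_l$. Rules are applied at the root. For a term $E$ and a word $w$, we obtain $E\cdot w$ by applying the letters of $w$ in turn. It is undefined if a variable reaches the root before $w$ is finished. We abbreviate $F(z_1,\dots,z_l)$ to $F(\bar z)$. A ground term $t$ is regarded as the strategy that maps $w$ to the output of the root of $t\cdot w$.

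Every pushdown strategy is computed by a term machine. Let the states be $q_1,\dots,q_l$, and define $[q\alpha]$ by induction on the stack string $\alpha$, written top first. Put $[q_i]=z_i$. If the $\epsilon$-steps from state $q$ erase the symbol $\gamma$ and leave state $q'$, put $[q\gamma\beta]=[q'\beta]$. Otherwise put

$$[q\gamma\beta]=F_{q\gamma}([q_1\beta],\dots,[q_l\beta]).$$

In this case the $\epsilon$-steps from $q\gamma$ lead to a reading configuration, which supplies the output of $F_{q\gamma}$. If reading $a$ there gives $q'\alpha'$, the right side of the rule for $a$ is $[q'\alpha']$. Pairs $q\gamma$ that block or loop are never used and get arbitrary rules. The variables in the initial term are replaced by a dummy constant. Correctness follows because $[q\alpha\beta]$ is $[q\alpha]$ with $[q_i\beta]$ substituted for $z_i$. Note that $[q\alpha]$ has height at most $|\alpha|$, where leaves have height 0.

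Our positive results are proved for all term machines. The *size* of a term is its number of distinct subterms, and terms are stored with equal subterms shared. Let $d\ge1$ bound the number of nodes in each $R_{F,a}$. One move increases height and size by at most $d$.

We call an algorithm *fast* if its time is at most $f\cdot N^{O(1)}$. Here $N$ is the total size of the terms and words involved, and the exponent is absolute. The factor $f$ is computable from the machine and from the parameter $K$ introduced below.

## 3. DISTINGUISHING SEQUENCES

Swart and Richards observed that testing can be interleaved with defending if the length of the next test can be predicted. With a stack, that length depends on the present configuration. Equivalence of deterministic pushdown automata is decidable (Sénizergues [SENI01]; see also Stirling [STIR01]). For a fixed machine, Jančar [JANC21, Theorem 7] bounds the length of a distinguishing experiment by a quadratic function of the size of the terms. His setting also allows nondeterminism and cyclic terms.

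We need a linear bound and an efficient algorithm. The two tools, elimination of variables and balancing, come from the works just cited. What we add is an accounting of heights that removes the quadratic term and confines the search to a graph of polynomial size.

For strategies $s,t$, let $e(s,t)$ be the least length of a word $w$ with $s(w)\ne t(w)$, or $\infty$ if there is none. Such a word *distinguishes* $s$ from $t$. Evidently

$$e(s,t)\ge\min\{e(s,s'),e(s',t)\},\tag{1}$$

$$e(s/w,t/w)\ge e(s,t)-|w|.\tag{2}$$

Equality holds in (2) if $w$ begins a shortest distinguishing word. If $e(s,s')>e(s,t)$, then replacing $s$ by $s'$ changes neither $e(s,t)$ nor the shortest distinguishing words.

A *pattern* is a possibly infinite tree in which each node either carries a move in $B$ and has one child for each $a\in A$, or is a leaf carrying a variable. A term $E$ with variables defines a pattern, whose node $w$ records the output or variable at the root of $E\cdot w$. If $\sigma$ assigns strategies to variables, then grafting them onto a pattern $E$ gives a strategy $E\sigma$. We have

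$$e(E\sigma,E\tau)\ge\min_z e(z\sigma,z\tau),\tag{3}$$

where $z$ ranges over the variables occurring in the pattern.

The next lemma is a form of Jančar's bound on "$(n,s,g)$-sequences."

**Lemma 1.** Let $\mathcal F_1,\mathcal F_2,\dots$ be finite sets of pairs of patterns over one finite set of variables. There is a number $N_0$ with the following property. If $\sigma$ is any assignment, $(E_i,E_i')\in\mathcal F_i$ for $1\le i\le N$, and the numbers $e_i=e(E_i\sigma,E_i'\sigma)$ are finite and strictly decreasing, then $N\le N_0$.

*Proof:* Use induction on the number of variables. Since $\mathcal F_1$ is finite, we may fix $(E_1,E_1')$. These patterns differ, because $e_1$ is finite. Choose a node of least depth, say $k$, at which their labels differ. If both labels are moves, then $e_1\le k$ and $N\le k+1$. This covers the case of no variables.

Otherwise the two subtrees at this node are a variable $z$ and a pattern $H\ne z$. By (2), $e(z\sigma,H\sigma)\ge e_1-k$. Put $H_1=H$, and let $H_{j+1}$ be $H$ with $H_j$ substituted for $z$. By (1) and (3), $e(z\sigma,H_j\sigma)\ge e_1-k$ for all $j$. Every occurrence of $z$ in $H_j$ has depth at least $j$. So the $H_j$ converge to a pattern $H^*$ without $z$, and $e(z\sigma,H^*\sigma)\ge e_1-k$.

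For $i\ge k+2$ we have $e_i<e_1-k$. Hence substituting $H^*$ for $z$ in $E_i$ and $E_i'$ leaves $e_i$ unchanged. Neither $k$ nor $H^*$ depends on $\sigma$. Make this substitution throughout $\mathcal F_{k+2},\mathcal F_{k+3},\dots$ and apply the induction hypothesis to bound $N-k-1$. □

Now fix a term machine. An *exit* of $F$ is a word $w$ such that $F(\bar z)\cdot w$ is a variable. An exit of a term is an exit of its root symbol, and takes the term to one of its arguments. For each $F$ and $i$, fix an exit $w_{F,i}$ leading to $z_i$ if there is one. If there is none, let $w_{F,i}$ be empty. Choose an integer $M\ge1$ greater than all the lengths $|w_{F,i}|$.

A word $y$ of length $M$ *stalls* a term if no prefix of $y$ is an exit of that term. We use two operations on unordered pairs $(s,p)$ of ground terms.

*Plain Step.* For a letter $a$, pass to $(s\cdot a,\ p\cdot a)$. The cost is 1.

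*Balancing Step.* Suppose $y$ stalls $s=F(s_1,\dots,s_l)$, and put $G=F(\bar z)\cdot y$. Pass to $(s',\ p\cdot y)$, where

$$s'=G(p\cdot w_{F,1},\dots,p\cdot w_{F,l}).$$

The cost is $M$, and $p$ is called the *pivot*. The height of $G$ is at most $dM+1$.

Compare $s'$ with $s\cdot y=G(s_1,\dots,s_l)$. If $z_i$ occurs in the pattern of $G$, then $F$ has an exit to $z_i$, so $s_i=s\cdot w_{F,i}$. By (2) and (3),

$$e(s\cdot y,\ s')\ge e(s,p)-M+1.\tag{4}$$

This has two consequences. First, neither kind of step lowers $e$ by more than its cost. Second, if $yw$ is a shortest distinguishing word for $(s,p)$, then $w$ is one for $(s',p\cdot y)$.

Given ground terms $s,t$, call a term *$K$-near* if, for some subterm $b$ of $s$ or $t$, it is obtained from a term of height at most $K$ by replacing the variables with subterms occurring at depth at most $K$ in $b$. Let $e_K(s,t)$ be the least cost of a sequence of steps that uses only $K$-near terms and leads from $(s,t)$ to a pair with different outputs. If there is no such sequence, $e_K(s,t)=\infty$. By the first consequence, $e_K\ge e$.

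For fixed $K$, each $b$ gives a bounded number of $K$-near terms. So $e_K$ is a distance in a graph with quadratically many vertices, and it has a fast algorithm.

**Theorem 1.** For each term machine there are constants $c$ and $K_0$ such that, for all ground terms $s,t$ of height at most $h$,

a) either $e(s,t)=\infty$ or $e(s,t)\le c(h+1)$, and

b) $e_K(s,t)=e(s,t)$ for all $K\ge K_0$.

*Proof:* We may assume that $e(s,t)$ is finite. Let $w$ be a shortest distinguishing word. Starting from $(s,t)$, we read $w$ by plain and balancing steps. The unread part is then always a shortest distinguishing word for the current pair.

After a balancing step, the new term $s'$ is *marked*. It keeps the mark until the subsequent letters take $G$ to a variable, at which point it has become one of the terms $p\cdot w_{F,i}$. As long as at least $M$ letters remain, we apply these rules.

- If a term is marked and the next $M$ letters stall it, balance it, with the other term as pivot.
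- If no term is marked and the next $M$ letters stall one of the terms, balance that one, with the other as pivot.
- In all other cases take a plain step.

At most one term is marked at any time, and no pivot is marked. Let the pivots be $p_1,\dots,p_N$. Let $p_{N+1}$ be an unmarked term of the pair at which we stop. Let $p_0$ be whichever of $s,t$ led to $p_1$.

*Legs.* Suppose a term undergoes a run of plain steps and is stalled at none of them. The letters of the run then split into successive exits, each of length at most $M$, followed by a proper prefix of another such exit or by nothing. This applies to the marked term, and each of its exits descends one level in $G$. So at most $M(dM+1)$ consecutive plain steps occur while a mark is present. When there is no mark, it applies to both terms.

Put $\lambda=M+M(dM+1)$. A *leg of order $k$* from a term is a word $xy_1\cdots y_kx'$ in which $|x|\le\lambda$, $|x'|<M$, and each $y_i$ is an exit, of length at most $M$, of the term reached before it.

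Between the $j$th balancing step and the next, every unmarked term is reached from $p_j$ by a leg. For the term on the pivot's side, $x$ consists of $y$ and the letters read while the mark was present. For the other term, $x=w_{F,i}$. Before the first balancing step, both terms are reached from $s$ and $t$ by legs.

In particular, for $0\le j\le N$ there is a leg, of some order $k_j$, from $p_j$ to $p_{j+1}$. The corresponding part of $w$ has at most $\lambda+M(k_j+1)$ letters. Put $\eta=d(\lambda+M)$. An exit lowers the height, so

$$\operatorname{height}(p_{j+1})\le \operatorname{height}(p_j)+\eta-k_j .$$

Therefore $\sum k_j\le h+(N+1)\eta$, and

$$|w|\le M+Mh+(N+1)(\lambda+M+M\eta).\tag{5}$$

*Counting the pivots.* Join the legs into one path starting at $p_0$. Along this path we maintain a *base*, initially $p_0$. When the letters read since the base was chosen form an exit of the base, the current term becomes the new base. Each new base is an argument of the preceding one. So there are at most $h+1$ bases, and all are subterms of $p_0$.

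While the base is $b=F(b_1,\dots,b_l)$, the current term is $E(b_1,\dots,b_l)$. Here $E$ is the result of applying to $F(\bar z)$ the letters read since $b$ was chosen. Call $E$ the *top*. It is not a variable.

A new base starts with a top of height at most 1. A letter raises the height of the top by at most $d$. A complete exit of the current term does not raise it, and the base cannot change strictly inside such an exit. Hence a leg, or the part of a leg after a change of base, raises the top by at most $\eta$. It follows that the $i$th pivot having base $b$ has a top of height at most $1+i\eta$.

Introduce variables $z_{j,x}$ for $j$ up to the largest arity and $|x|\le M$, identifying $z_j$ with $z_{j,\epsilon}$. Let $\sigma$ assign $b_j\cdot x$ to $z_{j,x}$, and assign arbitrary strategies when $j>l$. Let $p$ be a pivot with base $b$ and top $E$, and let $|x|\le M$. Then $p\cdot x=E_x\sigma$, where $E_x$ is defined as follows. If $E\cdot x$ is defined, it is $E_x$. Otherwise $x=x'x''$ with $E\cdot x'=z_j$, and $E_x=z_{j,x''}$.

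Consequently the pair produced by balancing at $p$ is the image under $\sigma$ of a pair

$$\big(G(E_{w_{F',1}},\dots,E_{w_{F',l'}}),\ E_y\big),\qquad G=F'(\bar z)\cdot y,$$

where $F'$ is the root of the stalled term. For the $i$th pivot with base $b$, this pair belongs to a finite set $\mathcal F_i$ that depends only on $i$ and the machine. The value of $e$ after each balancing step is the number of unread letters, so these values are finite and strictly decreasing.

By Lemma 1 each base has at most $N_0$ pivots, where $N_0$ depends only on the machine. Thus $N\le N_0(h+1)$, and (5) proves a).

*Nearness.* Every pivot is $(1+N_0\eta)$-near. We use three observations.

- A letter takes a $K$-near term to a $(K+d)$-near term with the same $b$.
- An argument of a $K$-near term is $K$-near, possibly with another $b$.
- Substituting $K$-near terms with a common $b$ into $G$ gives a $(K+dM+1)$-near term.

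By the first two, a leg increases the nearness parameter by at most $\eta$. This bounds the parameter for all unmarked terms. A marked term is reached in at most $\lambda$ letters from $G(p\cdot w_{F,1},\dots,p\cdot w_{F,l})$, so the first and third observations bound its parameter too.

Finish reading $w$ by fewer than $M$ plain steps. We obtain a sequence of cost $|w|$ using only $K_0$-near terms, for a constant $K_0$. This proves b). □

If $0<e(s,t)<\infty$, a letter $a$ that minimizes $e(s\cdot a,t\cdot a)$ lowers $e$ by one. So for a fixed pushdown strategy, a shortest word distinguishing two reachable configurations has length linear in their stack heights and can be found in polynomial time. To compare two different machines, apply the theorem to their disjoint union.

## 4. DEFENSES AGAINST A KNOWN STRATEGY

After a test, $X$ must resume his defense from whatever configuration the test has left. We now bound the cost of doing so. Optimal average payoffs in pushdown graphs were analyzed by Chatterjee and Velner [CHAT17], and the existence of an optimal defense, left open in [SWAR86], is implicit in their work. The decomposition into cycles below follows these two papers. We include a proof because we need a quantitative form.

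**Theorem 2.** For each term machine there is a constant $c$ with the following property. For every ground term $t$ of height $h$ there is a sequence $x\in A^\omega$ such that, for all $n$,

$$S_t(x_1\cdots x_n)\ \ge\ n\,v(t)-c(h+\sqrt n).$$

The prefixes of $x$ are computed by a fast algorithm.

*Proof:* An *$F$-cycle* is a nonempty word $w$ such that $F(\bar z)\cdot w$ is defined and has root $F$. Its payoff does not depend on the arguments of $F$, and a concatenation of $F$-cycles is an $F$-cycle. Let $\mu(F)$ be the supremum of the payoff per move over all $F$-cycles, or $-\infty$ if there are none. Let $\mu$ be the largest $\mu(F)$ among the roots $F$ of terms reachable from $t$.

First we show that $v(t)\le\mu$. In an infinite play, call a time a *stair* if the subsequent moves never complete an exit of the term present at that time. Exits lower the height, so there are infinitely many stairs. Infinitely many of them have the same root $F$, and the words between these are $F$-cycles. The lower limit of the average payoff is therefore at most $\mu(F)$.

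Now choose a reachable root $F$ with $\mu(F)=\mu$. A word leading from $t$ to a term with root $F$ consists of at most $h$ successive exits, followed by a word taking some $F'(\bar z)$ to a term with root $F$. Replace each exit by a shortest exit to the same argument, and the last piece by a shortest word of its kind. This gives a word $u$ of length $O(h+1)$ that leads to root $F$. It can be found by searching the subterms of $t$.

Written as words of move pairs in $A\times B$, the $F$-cycles form a context-free language. To see this, use nonterminals $\langle G,i\rangle$ for plays from $G(\bar z)$ to $z_i$, and $\langle G\rangle$ for plays from $G(\bar z)$ to a term with root $F$. Consider a path from the root of $R_{G,a}$ that takes argument $i_1$ of $G_1$, ..., argument $i_k$ of $G_k$. Put

$$\pi=(a,\text{output of }G)\,\langle G_1,i_1\rangle\cdots\langle G_k,i_k\rangle .$$

Include $\langle G,i\rangle\to\pi$ if the path ends at $z_i$, and $\langle G\rangle\to\pi\langle G'\rangle$ if it ends at a symbol $G'$. Finally include $\langle F\rangle\to\epsilon$. The $F$-cycles are the nonempty words derived from $\langle F\rangle$.

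Parikh's theorem [PARI66] says that the letter-count vectors of a context-free language form an effectively computable finite union of linear sets $\{b+\sum n_ip_i: n_i\in\mathbb N\}$. Hence so do the vectors (length, payoff) of the $F$-cycles. Discarding zero periods, every $b$ and $p_i$ has positive length. Their largest ratio of payoff to length is $\mu$, which is thus computable.

If some $b$ has ratio $\mu$, consider the powers of a cycle with vector $b$. If some $p_i$ has ratio $\mu$, consider cycles with vectors $b+jp_i$. In either case there is a computable $\kappa$ such that, for each $j\ge1$, some $F$-cycle $w_j$ satisfies

$$j\le|w_j|\le\kappa j,\qquad \text{payoff}(w_j)\ge\mu|w_j|-\kappa .$$

Dynamic programming over the grammar in Chomsky normal form finds a best cycle of each length. This gives a fast algorithm for choosing $w_j$.

Take $x=uw_1w_2\cdots$. If the first $n$ moves contain $j$ complete cycles, then $j\le\sqrt{2n}$. Their payoff falls short of $n\mu$ by at most $\Delta|u|+\kappa j+\Delta\kappa(j+1)$. This proves both $v(t)=\mu$ and the stated bound. □

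For a strongly connected opponent, our loss is essentially the usual regret against the best sequence of $n$ moves. Indeed,

$$n\,v(Y)-O(\sqrt n)\ \le\ \max_{|x|=n}S_Y(x)\ \le\ n\,v(Y)+O(1).\tag{6}$$

The left inequality is Theorem 2. For the right one, subtract $v(Y)$ from every payoff, so that cycles at reachable roots have payoff at most 0. For each reachable root $F$ and each argument to which it has an exit, strong connectivity gives fixed words $u,u'$ with $Y/uwu'=Y$ for every such exit $w$. Here $u$ leads to root $F$. Since $uwu'$ can be repeated forever, the payoffs of these exits are bounded above.

Now cut a finite play at its stairs, counting only exits completed within the play. The piece before the first stair consists of boundedly many exits. Each later piece is one move followed by at most $d$ exits. Deleting cycles between stairs with equal roots leaves a bounded number of pieces, and (6) follows.

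## 5. IDENTIFYING WHILE DEFENDING

We begin with the obstruction. Ryabko and Hutter [RYAB08] used the idea of hiding a reward behind a sacrifice of linear length to construct a countable class with no optimal learner. We carry it out with one counter in any nontrivial game, and extract a rate that applies to randomized defenses.

Choose $b_0,b_1\in B$ with $m(b_0)<m(b_1)=\max P$, and put $\delta=m(b_1)-m(b_0)$. Let $a_0$ and $a_1$ be best replies to $b_0$ and $b_1$.

**$Z$:** Play in pairs of rounds. In the first round of a pair play $b_0$. In the second play $b_1$ if $X$ chose $a_0$ in the first. Otherwise play $b_0$, and call the pair *wasted*.

**$Z_k$** $(k\ge1)$**:** Keep a debt, initially $k$. While it is positive, play as $Z$, subtracting one after each wasted pair and adding one after each other pair. At debt zero, play $b_1$ for as long as $X$ plays $a_1$. After any other move, set the debt to one and resume playing in pairs.

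The strategy $Z$ is finite-state. Each $Z_k$ is a CM strategy, and it can start with an empty counter by keeping up to $k$ units of debt in its finite control. All of them are strongly connected. We have $v(Z)=m(b_1)-\delta/2$ and $v(Z_k)=m(b_1)$.

**Theorem 3.** Let the game be nontrivial. Suppose that a defense, playing against $Z$, satisfies either

a) $L_n/n\to0$ with probability one, or

b) $\sum_n \mathbb E[L_n]/n^2<\infty$.

Then for each $\epsilon>0$ there is a $k$ such that, against $Z_k$, with probability at least $1-\epsilon$ its loss is at least $\delta n/2$ for every $n$.

*Proof:* Let $W_n$ be the number of wasted pairs among the first $n$ pairs against $Z$. A pair pays at most $2v(Z)$, and a wasted pair at most $2v(Z)-\delta$. So $L_{2n}\ge\delta W_n$.

Under a) it follows that $W_n/n\to0$ with probability one. Under b) the series $\sum W_n/n^2$ has finite expectation, and so converges with probability one. Since $W_n$ is nondecreasing,

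$$\frac{W_n}{n}\le\sum_{j\ge n}\frac{W_j}{j^2},$$

and again $W_n/n\to0$.

In both cases $\sup_n(2W_n-n)$ is finite with probability one. Choose $k$ so that this supremum is less than $k$ with probability at least $1-\epsilon$. On that event $k+n-2W_n>0$ for all $n$. With the same coin tosses, the tournament against $Z_k$ is then identical to the one against $Z$, because the debt never reaches zero. Every odd round pays at most $v(Z_k)-\delta$, and every even round at most $v(Z_k)$. □

In particular, no defense attains the optimal average with probability one against all strongly connected CM strategies. In the Prisoner's Dilemma the same proof works with ALL D and GRUDGE $k$, counting cooperations in place of wasted pairs.

Next we show that convergence of the series is the only obstruction. Call $r$ a *rate* if $r(1)\ge1$ and $r(n)/\sqrt n$ is nondecreasing. A rate is *easy* if an integer between $r(n)/2$ and $r(n)$ can be computed in time polynomial in $n$. For example, $n/\log n$ and $n/(\log n\log\log n)$ agree with easy rates for large $n$.

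**Theorem 4.** In any game, let $r$ be a rate with $\sum r(n)/n^2=\infty$. There is one defense which, against every pushdown strategy $Y$,

a) identifies $Y$ within a number of moves bounded independently of the coin tosses, and

b) has $\mathbb E[L_n]=o(r(n))$.

If $r$ is easy, the $n$th move is computed in time bounded by a polynomial in $n$ that does not depend on $Y$.

*Proof:* Let $Y_1,Y_2,\dots$ be an effective list of all term machines. The *current term* of a machine is the result of applying all the moves of $X$ so far to its initial term. A machine is *refuted* once one of its outputs has differed from the move that $Y$ made in that round.

The defense works in stages $k=1,2,\dots$. Stage $k$ begins after $t_k$ moves, where $t_k$ is a random time specified below. Before stage 1, $X$ repeats a fixed move. A stage has two parts.

*Test.* Take the pairs $i<j\le k$ in turn. If $n$ moves have been made when the turn of a pair begins, devote the next $kn$ moves to it. At each of them, play a letter $a$ minimizing $e_k(s\cdot a,t\cdot a)$, where $s,t$ are the current terms of $Y_i,Y_j$.

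*Defend.* Name as candidate the first unrefuted machine among $Y_1,\dots,Y_k$, or $Y_1$ if there is none. Until the next stage, play the sequence of Theorem 2 for the term that the candidate has when the tests end.

The tests of stage $k$ end after $g_kt_k$ moves, where $g_k=(k+1)^{k(k-1)/2}$. Note that $g_k2^{-k^3}\le2^{-k}$.

*The schedule.* Exploring at random times is a familiar device; see Lattimore and Hutter [LATT11]. Here the distribution is fitted to $r$. Let $\rho_j$ be an integer between $r(2^j)/2$ and $r(2^j)$, and put

$$q_{k,j}=2^{-k^3}\rho_j/2^j .$$

Since $r$ is nondecreasing, the terms $r(n)/n^2$ with $2^{j-1}<n\le2^j$ sum to at most $2r(2^j)/2^j$. Hence $\sum_jq_{k,j}=\infty$ for each $k$.

Choose intervals $[\alpha_k,\beta_k]$ of positive integers in succession. For $k>1$ require $2^{\alpha_k}>g_{k-1}2^{\beta_{k-1}}$. Let $\beta_k$ be the least index with $q_{k,\alpha_k}+\dots+q_{k,\beta_k}\ge1$. Draw $U_k$ uniformly from $[0,1)$, and put $t_k=2^j$ for the least $j\ge\alpha_k$ such that

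$$U_k<q_{k,\alpha_k}+\dots+q_{k,j}.$$

Then

$$t_k\le2^{\beta_k},\qquad g_kt_k<t_{k+1},\qquad \Pr[t_k=2^j]\le q_{k,j}.\tag{7}$$

*Identification.* Let $Y$ be computed by $Y_i$. After $n\ge1$ moves, the current terms of $Y_1,\dots,Y_i$ have height $O(n)$. By Theorem 1 there is a $k_0\ge i$ such that the following hold for all $k\ge k_0$ and $j<i$. First, $e_k=e$ on the terms of $Y_j$ and $Y_i$. Second, their current terms after $n$ moves have either $e=\infty$ or $e<kn$.

Consider the turn of such a pair in stage $k_0$. If $e=\infty$, the two machines agree forever afterward. Otherwise each move lowers $e$ by one until their outputs differ. This happens within the allotted moves, and $Y_j$ is refuted.

The machine $Y_i$ itself is never refuted. So the candidate named in stage $k_0$ has index at most $i$ and agrees with $Y$ on all continuations. It is never replaced. This proves a), with the bound $g_{k_0}2^{\beta_{k_0}}$.

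*Loss.* Compare each of the first $n$ payoffs with $v(Y/u_n)$. The moves up to the end of the tests of stage $k_0$ lose $O(1)$ in total. The tests of a later stage $k$ lose at most $\Delta g_kt_k$.

For $k\ge k_0$, the defending part of stage $k$ starts from a correct term of height $O(g_kt_k)$. If it starts within the first $n$ moves, the value of that term is at least $v(Y/u_n)$. If it occupies $\ell_k$ of these moves, it loses $O(g_kt_k+\sqrt{\ell_k})$ by Theorem 2. The constant depends only on $Y$, since the candidate is among $Y_1,\dots,Y_i$.

Every $\ell_k$ but the last is at most $t_{k+1}$, and these times are distinct powers of two not exceeding $n$. So $\sum\sqrt{\ell_k}=O(\sqrt n)$. For all outcomes of the coins we therefore have

$$L_n\le c_Y\Big(\sqrt n+\sum_{k:\,t_k\le n}g_kt_k\Big).\tag{8}$$

By (7) and the monotonicity of $r(n)/\sqrt n$, the expected contribution of stage $k$ to this sum is at most

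$$g_k\sum_{2^j\le n}2^jq_{k,j}\ \le\ 2^{-k}\sum_{2^j\le n}r(2^j)\ \le\ 2^{-k}r(n)\sum_{2^j\le n}\sqrt{2^j/n}\ \le\ 4\cdot2^{-k}r(n).$$

For any fixed $k_1$, the first $k_1$ stages contribute a bounded amount, and the others contribute at most $4\cdot2^{-k_1}r(n)$ in expectation. Also $\sqrt n=o(r(n))$, since otherwise $r(n)=O(\sqrt n)$ and the series would converge. As $k_1$ is arbitrary, b) follows.

*Running time.* The algorithms for $e_k$ and for Theorem 2 are fast. So move $n$, if it falls in stage $k$, takes time $f(k)n^{O(1)}$ for a computable $f$ and an absolute exponent. Let $\alpha_k$ be the least permitted index such that $f(k)$ is written out in unary within $2^{\alpha_k}$ steps. Then $f(k)\le n$ throughout stage $k$.

If $r$ is easy, the part of the schedule with $2^j\le n$ is computable in time polynomial in $n$. Each partial sum ending with $q_{k,j}$ is a multiple of $2^{-k^3-j}$, so comparing it with $U_k$ takes only $k^3+j$ random bits. □

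Together these results give our main theorem.

**Theorem 5.** For a nontrivial game and a rate $r$, the following are equivalent.

a) $\sum r(n)/n^2=\infty$.

b) Some defense has $\mathbb E[L_n]=O(r(n))$ against each strongly connected CM strategy.

c) Some defense identifies every pushdown strategy and has $\mathbb E[L_n]=o(r(n))$ against each of them.

If these hold and $r$ is easy, the defense in c) can be taken to use polynomial time per move.

*Proof:* Theorem 4 shows that a) implies c), and gives the running time. Clearly c) implies b). Suppose b) holds and the series converges. Then hypothesis b) of Theorem 3 holds, so $\mathbb E[L_n]\ge\delta n/4$ against some $Z_k$. This forces $n=O(r(n))$, contradicting convergence. □

By (6), the same criterion holds for regret against the best sequence of $n$ moves, provided the opponents are strongly connected. The restriction on the game is needed. If $m$ is constant, $X$ has bounded loss by always making a best reply to the prediction of the first unrefuted machine.

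Something survives without coins. Take $t_k=2^{k^5}$, postponed if necessary as in the proof above. Then identification and (8) still hold. The sum in (8) is at most $3g_kt_k$, where $k$ is the current stage. So $L_n/n\to0$ outside the intervals $[t_k,\ kg_kt_k]$, which do not depend on $Y$. The sum of $1/n$ over the first $k$ of these intervals is $O(k^4)=o(\log t_k)$. Thus a deterministic player can confine his failures to a set of times of logarithmic density zero, although by Theorem 3 he cannot eliminate them.

Finally, Theorem 4 has no computable analogue for two counters in a nontrivial game. With computation between moves, two counters can implement any computable strategy (Minsky [MINS67]), and a diagonal argument like that of [LATT11] applies. Suppose a computable randomized defense has $\mathbb E[L_n]=o(n)$ against $Z$. For fixed $s$, the probability that pairs $s+1,\dots,s'$ are all wasted is at most $\mathbb E[W_{s'}]/(s'-s)$, which tends to 0 as $s'$ grows. We can therefore compute consecutive blocks of pairs such that the $i$th is entirely wasted with probability less than $2^{-i-1}$.

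Let $Y$ play as $Z$ until some block is entirely wasted, and play $b_1$ forever afterward. This strategy is computable and forgiving. With probability at least $1/2$, the defense loses at least $\delta n/2$ against it for every $n$.
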